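\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\htop}{h_{\mathrm{top}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}

\title{Asymptotically exact minimum data rate for stabilization\\
of multivariable autoregressive systems\\
with time-varying parametric uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stabilization, over a finite data rate channel, of an autoregressive plant of order $n$ with $q$ outputs and one input per output. The coefficient matrices vary arbitrarily in time within spectral norm balls whose radii sum to $\epsilon\in(0,1)$. We give a necessary condition and a sufficient condition on the data rate, with no restriction on the encoder and the controller other than causality. Both are expressed by one quantity $H$, the largest topological entropy in an auxiliary family of time-invariant plants. For fixed $n$ and $\epsilon$ and bounded nominal coefficients, the minimum data rate is $H+O(q^{2/3})$, while $H$ is typically of order $q$. Thus the minimum rate per output is determined exactly in the limit of many outputs, for plants of every order. When the last coefficient $A_n^*$ is dominant, $H=\ln|\det A_n^*|-q\ln(1-\epsilon)$. The necessary condition rests on an inequality of Brunn--Minkowski type for a new measure of the size of state estimation sets.
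\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the number of bits per sample that a feedback loop needs when the plant parameters are uncertain. For a known linear plant, the answer is given by the data rate theorem \cite{Wong,Tatikonda,Nair}: the critical rate is the topological entropy, that is, the sum of the logarithms of the magnitudes of the unstable poles. The theorem holds in every dimension and for all causal encoders and controllers.

Much less is known for uncertain plants. Sufficient rates were given in \cite{Phat} for norm bounded uncertainty and in \cite{Martins} for scalar plants. Bounds for a scalar plant with a random gain appear in \cite{KPRR}, and lower bounds for set invariance in \cite{Tomar}. The rate for observing a switched linear system, with the mode known at both ends, is determined in \cite{Berger}. The recent work \cite{Malik} treats an $H_\infty$ cost when only the initial state is uncertain.

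Our starting point is the work of Okano and Ishii \cite{OI}, continued in \cite{OI2}. They studied single-output autoregressive plants with interval coefficients and found that uncertainty can cost more than the entropy of the most unstable plant in the family. Their necessary and sufficient conditions meet for first-order plants. For higher orders a gap remains. Moreover, their necessary condition involves only the last coefficient and applies to a particular class of controllers. They asked for general causal controllers and for tighter bounds in the multi-dimensional case.

We take up both questions for the same model with $q\times q$ matrix coefficients, which vary in time within balls of radii $\epsilon_1,\dots,\epsilon_n$. Let $\epsilon=\sum_i\epsilon_i\in(0,1)$. We identify a quantity $H$ such that the minimum data rate $R^*$ satisfies
\[
 R^*/H\to1\quad\text{whenever}\quad(1-\epsilon)H/\sqrt{nq}\to\infty .
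\]
The nominal matrices are arbitrary: they need not commute, and stable and unstable modes may be mixed. To our knowledge, this is the first pair of bounds that agree to leading order for higher-order multivariable plants with parametric uncertainty. The result is asymptotic, and it does not give the exact rate of a fixed single-output plant.

The analysis is based on two ideas. The first is to enlarge the uncertainty to dynamic time-invariant perturbations with direct feedthrough. The largest entropy $H$ in this enlarged family turns out to be the minimum of a ratio of determinants, and a minimizer yields a coding scheme. Similar determinant problems occur in LQG control with minimum directed information \cite{Tanaka} and in remote state estimation \cite{Kawan}.

The second idea concerns necessity, which is the main difficulty. The plant attaining $H$ does not in general belong to the given family, so the classical theorem cannot be applied to it. The volume of the estimation set does not suffice either, because it does not distinguish the directions that require information from those that do not. We therefore build a different measure of size from the Lagrange multipliers of the determinant problem. A message with $N$ values reduces it by at most $\ln N$, while admissible parameter variations increase it by nearly $H$ per step. The construction borrows the variational formula for the measured relative entropy from quantum information theory \cite{Berta}.

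Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:nec} states the necessary condition. Its proof occupies Sections~\ref{sec:worst}--\ref{sec:sets}. A stabilizing scheme is constructed in Section~\ref{sec:suf}, the two bounds are compared in Section~\ref{sec:tight}, and Section~\ref{sec:concl} concludes.

Rates are measured in nats unless stated otherwise. We write $|x|$ for the Euclidean norm, $|x|_P^2=x^TPx$, and $\|\cdot\|$ for the spectral norm. A contraction is a matrix of norm at most one. For a square matrix $F$ with eigenvalues $\mu_i$, let $\htop(F)=\sum_i\ln\max\{1,|\mu_i|\}$. The letter $c$ denotes absolute constants.

\section{Problem Formulation}\label{sec:problem}
The plant has output $y_k\in\R^q$ and input $u_k\in\R^q$, and is given by
\begin{align}
 y_{k+1}=\sum_{i=1}^nA_{i,k}\,y_{k-i+1}+u_k,\qquad
 \|A_{i,k}-A_i^*\|\le\epsilon_i .\label{plant}
\end{align}
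The real matrices $A_i^*$ and the radii $\epsilon_i\ge0$ are known. The real matrices $A_{i,k}$ are unknown and may change at every step. For $q=1$, this is the time-varying version of the plant in \cite{OI}. Put
\[
 \epsilon:=\epsilon_1+\dots+\epsilon_n,\qquad d:=nq,\qquad
 x_k:=(y_k,\dots,y_{k-n+1})\in\R^d .
\]
The initial state satisfies $|x_0|\le1$.

At time $k$, the encoder sends a symbol $s_k\in\{1,\dots,N_k\}$, which is any function of $x_0,\dots,x_k$. The controller applies $u_k$, which is any function of $s_0,\dots,s_k$. The system is called stable if $\sup|x_k|\to0$ as $k\to\infty$, where the supremum is over all initial states and coefficient sequences. Let $R^*$ be the least $\ln N$ for which stability is achievable with $N_k\equiv N$. Let $\bar R^*$ be the infimum of the average rate
\[
 \liminf_{T\to\infty}\frac1T\sum_{k<T}\ln N_k
\]
over all stabilizing schemes. Clearly $\bar R^*\le R^*$.

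Let $A$ be the block companion matrix with first block row $[A_1^*\ \cdots\ A_n^*]$, and let $C=B^T=[I\ 0\ \cdots\ 0]$. Then $CB=I$, and $A$ is invertible if and only if $A_n^*$ is. The plant can be written as
\begin{align}
 x_{k+1}=Ax_k+B(u_k+w_k),\qquad y_k=Cx_k,\qquad
 |w_k|\le\sum_{i=1}^n\epsilon_i|y_{k-i+1}| .\label{ss}
\end{align}
Every $w_k$ satisfying this bound is produced by admissible perturbations of rank at most one. Hence \eqref{plant} and \eqref{ss} have the same trajectories.

The following is assumed throughout.
\begin{assum}\label{asm}
The total uncertainty satisfies $0<\epsilon<1$.
\end{assum}

\begin{rem}
The case $\epsilon=0$ is the classical one. If $\epsilon\ge1$, no controller is stabilizing. Indeed, choosing $w_k$ in the direction of $CAx_k+u_k$ gives $|y_{k+1}|\ge\sum_i\epsilon_i|y_{k-i+1}|\ge\min_i|y_{k-i+1}|$.
\end{rem}

\section{Minimum Data Rate}\label{sec:nec}
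Let $p(\lambda):=I-\sum_{i=1}^nA_i^*\lambda^i$, and define
\begin{align}
 H:=\sup_{\Delta}\left\{\frac1{2\pi}\int_0^{2\pi}
 \ln\bigl|\det\bigl(p(e^{\mathrm i\omega})-\Delta(e^{\mathrm i\omega})\bigr)\bigr|\,d\omega
 -\ln\bigl|\det(I-\Delta(0))\bigr|\right\}.\label{H}
\end{align}
The supremum is over real rational $q\times q$ functions with $\|\Delta(\lambda)\|\le\epsilon$ for $|\lambda|<1$. If $\lambda$ is read as the unit delay, the expression in braces is the topological entropy of the time-invariant plant $(p-\Delta)y_{k+1}=u_k$.

Our first main result is the following necessary condition.

\begin{thm}\label{th:nec}
Under Assumption~\ref{asm}, for every $\eta\in(0,1]$ it holds that
\begin{align}
 R^*\ge\bar R^*\ge(1-\eta)H-\frac{120}{1-\epsilon}
 \left(\frac1\eta+\sqrt{\frac{d}{\eta}}\right).\label{nec}
\end{align}
\end{thm}

A perturbation in \eqref{H} may have memory of any length and may act on the next output $y_{k+1}$. For example, $\Delta=\epsilon I$ divides every nominal coefficient by $1-\epsilon$, which can move it far outside its ball. The theorem says that bounded real coefficient variations are nevertheless almost as costly as the worst of these perturbations.

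The proof has three steps. Section~\ref{sec:worst} gives a dual description of $H$. Section~\ref{sec:cov} turns its optimality conditions into an expansion inequality for covariance matrices. Section~\ref{sec:sets} transfers this inequality to the estimation sets of an arbitrary encoder.

\section{Worst-Case Plant}\label{sec:worst}
For $x\in\R^d$ and $w\in\R^q$, we write
\[
 x':=Ax+Bw,\qquad z:=\epsilon Cx'.
\]
Consider the problem
\begin{align}
 \text{minimize}\quad&\tfrac12\ln(\det P_+/\det P)
 \quad\text{over }0\prec P\preceq P_+,\label{prog}\\
 \text{subject to}\quad&|x'|_P^2+|z|^2\le|x|_{P_+}^2+|w|^2
 \quad\text{for all }x,w.\label{lmi}
\end{align}

\begin{thm}\label{th:dual}
Under Assumption~\ref{asm}, the supremum in \eqref{H} is attained by a function $\Delta$ of order at most $d$, and $H$ is continuous in $(A_1^*,\dots,A_n^*,\epsilon)$. If $A_n^*$ is invertible, then $H$ equals the minimum of \eqref{prog}, \eqref{lmi}.
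\end{thm}

We first record the optimality conditions. Let $\kappa:=(1+\epsilon)/(1-\epsilon)$.

\begin{lem}\label{lem:kkt}
Suppose that $A_n^*$ is invertible. Then \eqref{prog}, \eqref{lmi} has a minimizer. Choose state coordinates in which it is $(P,P_+)=(I,\Lambda)$, and let $M$ be the contraction
\[
 M:(\Lambda^{1/2}x,\,w)\mapsto(x',\,z).
\]
There exists $\Xi\succeq0$ with $M^TM\Xi=\Xi$ such that $\Xi$ has diagonal blocks $\Gamma,W$ and $M\Xi M^T$ has diagonal blocks $\Gamma,Z$, with the same $\Gamma$. Moreover,
\begin{align}
 0\preceq\Gamma\preceq I,\quad(\Lambda-I)(I-\Gamma)=0,\quad
 \tr W=\tr Z=:\theta,\quad\|W\|,\|Z\|\le\kappa .\label{kkt}
\end{align}
\end{lem}

\begin{proof}
Since $\epsilon<1$, the constraints hold strictly for small $P$ and large $P_+$. On a sublevel set of the objective, we have $P_+\preceq\gamma P$ for a fixed $\gamma\ge1$. Iterating \eqref{lmi} along inputs that steer $0$ to a given state in $n$ steps bounds $P$ from above. Iterating it with $w=0$ gives $\epsilon^2|A^nx|^2\le n\gamma^n|x|_P^2$, which bounds $P$ from below. Hence a minimizer exists.

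The constraints are strictly feasible linear matrix inequalities, so Lagrange multipliers exist. For twice the objective, let $\Theta\succeq0$ be the multiplier of $P\preceq P_+$. Regard the multiplier of \eqref{lmi} as the covariance of a centered Gaussian vector $(x,w)$. Stationarity and complementary slackness give
\[
 P_+^{-1}=\Theta+\Cov x,\qquad P^{-1}=\Theta+\Cov x',\qquad(P_+-P)\Theta=0,
\]
and equality holds in \eqref{lmi} almost surely.

In the new coordinates, $\Lambda\Theta=\Theta$. Therefore $\bar x:=\Lambda^{1/2}x$ and $x'$ both have covariance $\Gamma:=I-\Theta$. Let $\Xi:=\Cov(\bar x,w)$. The contraction $M$ preserves the norm of $(\bar x,w)$, so $\tr W=\tr Z$ and $(\bar x,w)=M^T(x',z)$. The latter gives $M^TM\Xi=\Xi$. The lower right block of $M$ is $\epsilon CB=\epsilon I$, and thus
\begin{align}
 z=M_{21}\bar x+\epsilon w,\qquad w=M_{12}^Tx'+\epsilon z,\label{two}
\end{align}
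with $\|M_{21}\|,\|M_{12}\|\le\sqrt{1-\epsilon^2}$. Since $\Gamma\preceq I$, the number $m:=\max\{\|W\|,\|Z\|\}^{1/2}$ satisfies $m\le\sqrt{1-\epsilon^2}+\epsilon m$. Hence $m^2\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
By the bounded real lemma, the functions admitted in \eqref{H} are exactly those of the form
\[
 \Delta(\lambda)=\epsilon\bigl(K_{11}+\lambda K_{12}(I-\lambda K_{22})^{-1}K_{21}\bigr),
\]
where $K=[K_{ij}]$ is a real contraction. The interconnection $(w,\zeta')=K(z,\zeta)$ is well posed because $\epsilon<1$. It defines a matrix $A_K:(x,\zeta)\mapsto(x',\zeta')$. Taking Schur complements, we find
\[
 \det(I-\Delta(0))\det(I-\lambda A_K)=\det(I-\lambda K_{22})\det(p(\lambda)-\Delta(\lambda)).
\]
By Jensen's formula and $\|K_{22}\|\le1$, the expression in braces in \eqref{H} equals $\htop(A_K)$.

Suppose that $A_n^*$ is invertible, and use the coordinates of Lemma~\ref{lem:kkt}. From \eqref{lmi} and $\|K\|\le1$, we have $A_K^TA_K\preceq\diag(\Lambda,I)$. Compress this inequality to the unstable subspace of $A_K$ and take determinants. Since $\Lambda\succeq I$, eigenvalue interlacing gives $\htop(A_K)\le\frac12\ln\det\Lambda$.

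For the reverse inequality, we use the lurking isometry argument of interpolation theory \cite{Agler}. We work on the subspace that supports the Gaussian vector above. By \eqref{two}, $w$ is a linear function of $x'$, and hence so is $x=A^{-1}(x'-Bw)$. Both $x'$ and $\bar x$ have covariance $\Gamma$. Thus $x'\mapsto\bar x$ is a bijection of $\mathcal U:=\operatorname{range}\Gamma$ that preserves the form $|\cdot|^2_{\Gamma^{-1}}$, and its determinant is $\pm1$. By \eqref{kkt}, $\Lambda$ commutes with $\Gamma$ and is the identity on $\ker\Gamma$. Consequently, $x\mapsto x'$ is a bijection of $\mathcal U$ whose determinant has magnitude $(\det\Lambda)^{1/2}$.

On $\mathcal U$, let $\Pi:=\Gamma^{-1}-I\succeq0$. By \eqref{kkt}, $|\bar x|_\Pi=|x|_\Pi$. Combining $|x'|^2_{\Gamma^{-1}}=|\bar x|^2_{\Gamma^{-1}}$ with $|x'|^2+|z|^2=|\bar x|^2+|w|^2$, we obtain
\[
 |w|^2+|x'|_\Pi^2=|z|^2+|x|_\Pi^2 .
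\]
Hence $(z,\Pi^{1/2}x)\mapsto(w,\Pi^{1/2}x')$ is a well-defined linear isometry. Extend it by zero to a contraction $K$ on $\R^{q+d}$. The subspace $\{(x,\Pi^{1/2}x):x\in\mathcal U\}$ is invariant under $A_K$, which acts on it as $x\mapsto x'$. Thus $\htop(A_K)\ge\frac12\ln\det\Lambda$.

Finally, let $H_d$ be the maximum of $\htop(A_K)$ over the compact set of contractions on $\R^{q+d}$. It is continuous in the plant data. For each contraction $K$ of any size, $\htop(A_K)\le H_d$ holds when $A_n^*$ is invertible, and therefore always, by continuity. Hence $H=H_d$.
\end{proof}

\section{Expansion Rate of Covariance Matrices}\label{sec:cov}
For matrices $G,\Sigma\succeq0$ of the same size, define
\[
 \Phi_G(\Sigma):=\inf_{Q\succ0}\tr(Q\Sigma-G\ln Q-G).
\]
Up to sign and normalization, this is the measured relative entropy \cite{Berta}. We use it as a weighted log-determinant; note that $\Phi_I=\ln\det$. Terms of the form $0\cdot\ln(t/0)$ are read as zero.

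\begin{lem}\label{lem:phi}
Let $0\preceq G\preceq\gamma I$ with $\gamma>0$, and let $g:=\tr G$.
\begin{itemize}
\item[(i)] The function $\Phi_G$ is nondecreasing, $\Phi_G(tG)=g\ln t$ for $t>0$, and $\Phi_G(\Sigma)\le g\ln(\tr\Sigma/g)$. In particular, it is finite for $\Sigma\succ0$.
\item[(ii)] The function $\gamma\ln\det\Sigma-\Phi_G(\Sigma)$ is concave and nondecreasing on $\Sigma\succ0$.
\item[(iii)] If $\Sigma_0,\Sigma_1\succ0$ and $\mu_i$ are the eigenvalues of $\Sigma_0^{-1}\Sigma_1$, then $|\Phi_G(\Sigma_1)-\Phi_G(\Sigma_0)|\le\gamma\sum_i|\ln\mu_i|$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Monotonicity is clear. The upper bound follows by minimizing over multiples of $I$. The inequality $tQ-\ln Q-I\succeq(\ln t)I$ then gives the value at $tG$.

(ii) First let $G\succ0$. The infimum is then attained at some $Q\succ0$. Put $R_t:=(Q+tI)^{-1}$ and $G_t:=R_tGR_t$. We have $\ln Q=\int_0^\infty((1+t)^{-1}I-R_t)\,dt$. Hence the stationarity condition and the Hessian $\mathcal H$ of $-\tr(G\ln Q)$ are
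\[
 \Sigma=\int_0^\infty G_t\,dt,\qquad
 \langle Y,\mathcal HY\rangle=2\int_0^\infty\tr(G_tYR_tY)\,dt
\]
for symmetric $Y$. The Hessian is positive definite, so $Q$ is unique and smooth in $\Sigma$. The gradient of $\Phi_G$ is $Q$, and its Hessian is $-\mathcal H^{-1}$. Observe that
\[
 \int_t^\infty G_s\,ds\preceq\gamma\int_t^\infty R_s^2\,ds=\gamma R_t .
\]
For $t=0$, this gives $Q\preceq\gamma\Sigma^{-1}$, which is the claimed monotonicity. It also gives
\[
 \tr(\Sigma Y\Sigma Y)=2\int_0^\infty\!\!\int_t^\infty\tr(G_tYG_sY)\,ds\,dt
 \le\gamma\langle Y,\mathcal HY\rangle .
\]
Inverting this inequality between positive operators, we get $\langle Y,\mathcal H^{-1}Y\rangle\le\gamma\tr(\Sigma^{-1}Y\Sigma^{-1}Y)$. This is the claimed concavity.

For singular $G$, replace $G$ by $(1-\delta)G+\delta\gamma I$ and let $\delta\to0$. For fixed $\Sigma\succ0$, the value of $\Phi$ is finite, concave and upper semicontinuous in $\delta\in[0,1]$, and hence continuous.

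(iii) Diagonalize $\Sigma_0$ and $\Sigma_1$ by a common congruence, and let $\Sigma_2$ be their entrywise maximum in that basis. By (i) and (ii),
\[
 \Phi_G(\Sigma_1)\le\Phi_G(\Sigma_2)\le\Phi_G(\Sigma_0)+\gamma\sum_i\ln\max\{1,\mu_i\}.
\]
The other direction is symmetric.
\end{proof}

Until the last paragraph of Section~\ref{sec:sets}, we suppose that $A_n^*$ is invertible and use the coordinates and the notation of Lemma~\ref{lem:kkt}. In particular, $\ln\det\Lambda=2H$.

The next lemma shows that the expansion rate $H$ is available from every covariance, up to terms that compare the sizes of $w$ and $z$. Its proof is in the spirit of the Uhlmann-type theorems for relative entropies in \cite{Mazzola,Fang}.

\begin{lem}\label{lem:coupling}
Let $\Sigma\succ0$, $t>0$, and $W_1\succ tW$. There exists a positive definite joint covariance of $(x,w)$ with diagonal blocks $\Sigma$ and $W_1$ such that
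\begin{align}
 \Phi_\Gamma(\Cov x')+\Phi_Z(\Cov z)\ge\Phi_\Gamma(\Sigma)+2H+\theta\ln t .\label{coupling}
\end{align}
\end{lem}

\begin{proof}
We begin with a general fact. Let $L$ be a contraction, let $Y\succeq0$ satisfy $L^TLY=Y$, and let $Q,Q'\succ0$. Then
\begin{align}
 L^TQ'L\preceq Q\quad\Longrightarrow\quad\tr(LYL^T\ln Q')\le\tr(Y\ln Q).\label{heinz}
\end{align}
Indeed, the three lines theorem applied to $Q'^{s/2}LQ^{-s/2}$ gives Heinz's inequality $L^TQ'^sL\preceq Q^s$ for $0\le s\le1$. The traces of the two sides against $Y$ agree at $s=0$, and differentiation there yields \eqref{heinz}.

Put $\bar\Sigma:=\Lambda^{1/2}\Sigma\Lambda^{1/2}$ and $W_0:=(W_1+tW)/2\succ0$. Let $\mathcal K$ be the compact convex set of covariances $\Omega$ of $(\Lambda^{1/2}x,w)$ with diagonal blocks $\bar\Sigma$ and $W_0$. The logarithm is operator concave. Hence, by the minimax theorem \cite{Sion}, the maximum over $\mathcal K$ of the left-hand side of \eqref{coupling} equals
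\[
 \inf_{Q'}\Bigl\{\max_{\Omega\in\mathcal K}\tr(M^TQ'M\Omega)-\tr\bigl(M\Xi M^T(\ln Q'+I)\bigr)\Bigr\},
\]
where $Q'\succ0$ is block diagonal. The set $\mathcal K$ contains a positive definite matrix. By semidefinite programming duality, the inner maximum is the infimum of $\tr(Q_1\bar\Sigma)+\tr(Q_2W_0)$ over $Q=\diag(Q_1,Q_2)\succ M^TQ'M$. For each such $Q$, \eqref{heinz} gives
\[
 \tr\bigl(M\Xi M^T(\ln Q'+I)\bigr)\le\tr\bigl(\Gamma(\ln Q_1+I)\bigr)+\tr\bigl(W(\ln Q_2+I)\bigr).
\]
The maximum is therefore at least $\Phi_\Gamma(\bar\Sigma)+\Phi_W(W_0)\ge\Phi_\Gamma(\bar\Sigma)+\theta\ln t$.

Next, for any $d\times d$ matrix $Q\succ0$, let $\bar Q:=\Lambda^{-1/2}Q\Lambda^{-1/2}$. By \eqref{kkt}, we may apply \eqref{heinz} with $L=\Lambda^{-1/2}$ and $Y=I-\Gamma$. This gives $\tr((I-\Gamma)\ln Q)\le\tr((I-\Gamma)\ln\bar Q)$. Since $\tr\ln\bar Q=\tr\ln Q-2H$, we obtain
\[
 \tr(\Gamma\ln\bar Q)\le\tr(\Gamma\ln Q)-2H .
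\]
As $\tr(\bar Q\bar\Sigma)=\tr(Q\Sigma)$, it follows that $\Phi_\Gamma(\bar\Sigma)\ge\Phi_\Gamma(\Sigma)+2H$.

Finally, add to $w$ an independent noise with covariance $W_1-W_0\succ0$. This makes the joint covariance positive definite and does not decrease the left-hand side of \eqref{coupling}.
\end{proof}

\section{Expansion Rate of Estimation Sets}\label{sec:sets}
We now define the size of an estimation set. We use the differential entropy $h$ and the relative entropy $D(\cdot\|\cdot)$; see \cite{Cover}. For a random vector $X$ with a density, let $X^G$ be a Gaussian vector with the same mean and covariance, and put
\[
 \calD(X):=D(X\|X^G)=\tfrac12\ln\det(2\pi e\Cov X)-h(X),\qquad
 J(Y,X):=D(Y^G\|X^G).
\]
Neither quantity increases under a surjective affine map, and
\begin{align}
 D(Y\|X^G)=\calD(Y)+J(Y,X).\label{pyth}
\end{align}
We write $X_E$ for $X$ conditioned on an event $E$.

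Fix $\eta\in(0,1]$. For a compact set $S\subset\R^d$, define
\[
 \Psi(X):=\frac{1-\eta}2\,\Phi_\Gamma(\Cov X)-\calD(X),\qquad
 \Psi(S):=\sup_X\Psi(X),
\]
where $X$ takes values in $S$ and has a bounded density. We set $\Psi(S)=-\infty$ if $S$ has zero volume. Otherwise $\Psi(S)$ is finite. By Lemma~\ref{lem:phi}(i), it is bounded above uniformly over the subsets of any fixed ball.

The first lemma limits what one message can achieve.

\begin{lem}\label{lem:split}
Let $X$ be bounded with a bounded density. Let $E_1,\dots,E_N$ be a partition of the probability space into events of probabilities $p_j>0$. Then
\begin{align}
 \sum_jp_j\bigl[\Psi(X_{E_j})-\eta J(X_{E_j},X)\bigr]\ge\Psi(X)-\ln N.\label{split}
\end{align}
Consequently, if compact sets $S_1,\dots,S_N$ cover $S$, then $\max_j\Psi(S_j)\ge\Psi(S)-\ln N$.
\end{lem}

\begin{proof}
Let $\Sigma:=\Cov X$, $\Sigma_j:=\Cov X_{E_j}$, and $F:=\ln\det-\Phi_\Gamma$. Up to a constant,
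\[
 \Psi(X)=h(X)-\frac{1-\eta}2F(\Sigma)-\frac\eta2\ln\det\Sigma .
\]
For the first term, $\sum_jp_jh(X_{E_j})\ge h(X)-\ln N$. For the second, $\sum_jp_j\Sigma_j\preceq\Sigma$, so Lemma~\ref{lem:phi}(ii) gives $\sum_jp_jF(\Sigma_j)\le F(\Sigma)$. For the third, the formula for the relative entropy of Gaussians gives
\[
 2\sum_jp_jJ(X_{E_j},X)=\ln\det\Sigma-\sum_jp_j\ln\det\Sigma_j .
\]
This proves \eqref{split}. For the last claim, partition according to the least $j$ with $X\in S_j$, and discard null events.
\end{proof}

The second lemma is the expansion inequality. The bound on $w$ must now hold for every realization, and not only in the mean square. The term with $\eta$ in \eqref{split} provides the concentration needed for this. Let
\[
 b:=20/\eta+2\sqrt{10d/\eta}.
\]

\begin{lem}\label{lem:step}
Let $S$ be compact with positive volume, and let $u\in\R^q$ and $\rho>0$. There exists $r>0$ such that the closure $S'$ of
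\[
 \{Ax+B(u+w):x\in S,\ |w|\le\rho\}\cap\{v\in\R^d:|Cv|>r\}
\]
satisfies
\begin{align}
 \Psi(S')\ge\Psi(S)+(1-\eta)\Bigl(H+\theta\ln\frac{\rho}{\epsilon r}\Bigr)-3\kappa b .\label{step}
\end{align}
\end{lem}

\begin{proof}
Choose $X$ in $S$ with $\Psi(X)\ge\Psi(S)-1$. Let $\xi\sim\calN(0,I_q)$ be independent of $X$, and put $V:=(X,\xi)$.

(i) We first show that conditioning on an event $E$ of probability at least $1/4$, determined by $V$, has little effect. Apply \eqref{split} to $E$ and its complement, omitting the latter if it is null. We get
\[
 \sum_jp_j\bigl[\Psi(S)-\Psi(X_{E_j})+\eta J(X_{E_j},X)\bigr]\le1+\ln2<2 .
\]
Both $\Psi(S)-\Psi(X_{E_j})$ and $J$ are nonnegative. Hence
\begin{align}
 \Psi(X_E)\ge\Psi(S)-8,\qquad J(X_E,X)\le8/\eta .\label{cond1}
\end{align}
By the chain rule, $D(V_E\|V^G)-D(X_E\|X^G)$ is the conditional relative entropy of $\xi$ given $X$ and $E$ with respect to $\calN(0,I_q)$. This is at most $D(V_E\|V)\le\ln4$. By \eqref{pyth}, the two nonnegative numbers $\calD(V_E)-\calD(X_E)$ and $J(V_E,V)-J(X_E,X)$ sum to at most $\ln4$. Therefore
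\begin{align}
 \calD(V_E)\le\calD(X_E)+\ln4,\qquad J(V_E,V)\le10/\eta .\label{cond2}
\end{align}

Let $Y$ be a surjective affine image of $V$ of dimension at most $d$. Let $\mu_i$ be the eigenvalues, relative to $\Cov Y$, of either $\Cov Y_E$ or the second moment matrix of $Y_E$ about $\E Y$. With $\varphi(\mu):=\mu-1-\ln\mu$, we have in both cases $\sum_i\varphi(\mu_i)\le2J(Y_E,Y)\le20/\eta$. The numbers $|\mu-1|$ and $|\ln\mu|$ differ by $\varphi(\mu)$, and the smaller one is at most $\sqrt{2\varphi(\mu)}$. The Cauchy--Schwarz inequality now gives
\begin{align}
 \sum_i|\ln\mu_i|\le b,\qquad\sum_i|\mu_i-1|\le b .\label{cond3}
\end{align}

(ii) We next choose the perturbation. Put
\[
 t:=\frac{\rho^2}{\theta+2\kappa b},\qquad W_1:=t\Bigl(W+\frac{b}{q+b}I\Bigr).
\]
Let $w$ be a linear function of $X-\E X$ and $\xi$ such that $(X,w)$ has the covariance given by Lemma~\ref{lem:coupling}. Put $X':=AX+B(u+w)$ and $z:=\epsilon CX'$. Each of $X$, $w$, $X'$, $z$ is a surjective affine image of $V$. For any event $E$ as in (i), \eqref{cond3} and \eqref{kkt} yield
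\[
 \E|w_E|^2\le\tr W_1+b\|W_1\|\le t(\theta+\kappa b+b)\le\rho^2 .
\]
Thus the event $\{|w|>\rho\}$ has probability less than $1/4$.

Let $r>0$ be a median of $|CX'|$. Since $CX'$ has a density, the event $\{|CX'|\le r\}$ has probability $1/2$. Applying \eqref{cond3} to this event and using Lemma~\ref{lem:phi}(i) and (iii), we get
\[
 \Phi_Z(\Cov z)\le\theta\ln(\epsilon^2r^2/\theta)+\kappa b .
\]
Also, $\theta\ln t\ge\theta\ln(\rho^2/\theta)-2\kappa b$. Substitution into \eqref{coupling} gives
\begin{align}
 \Phi_\Gamma(\Cov X')-\Phi_\Gamma(\Cov X)\ge2H+2\theta\ln\frac\rho{\epsilon r}-3\kappa b .\label{gain}
\end{align}

(iii) Finally, let $E:=\{|w|\le\rho,\ |CX'|>r\}$, which has probability at least $1/4$. The vector $(X,w)_E$ is bounded and has a bounded density. Hence $X'_E$ has a bounded density, and it takes values in $S'$. By \eqref{cond2}, $\calD(X'_E)\le\calD(X_E)+\ln4$. Together with \eqref{cond1}, this gives
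\[
 \Psi(S')\ge\Psi(X'_E)\ge\Psi(S)-10+\frac{1-\eta}2\bigl[\Phi_\Gamma(\Cov X'_E)-\Phi_\Gamma(\Cov X_E)\bigr].
\]
By \eqref{cond3} and Lemma~\ref{lem:phi}(iii), the bracket differs from the left-hand side of \eqref{gain} by at most $2b$. Since $b\ge20$ and $\kappa\ge1$, we obtain \eqref{step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
Fix a stabilizing scheme. Its trajectories are uniformly bounded. We construct numbers $r_j>0$ and families $\mathcal T_k$ of closed-loop trajectories $(x_0,\dots,x_k)$. All members of $\mathcal T_k$ will have the same symbols $s_0,\dots,s_{k-1}$ and satisfy $|y_j|\ge r_j$ for $-n<j\le k$. Let $S_k$ be the closure of the set of their final states.

For $j\le0$, put $r_j:=1/(2\sqrt n)$, and let $\mathcal T_0$ consist of all initial states satisfying these bounds. Then $S_0$ has positive volume. Given $\mathcal T_k$, divide it into classes according to $s_k$. By Lemma~\ref{lem:split}, the closure $S$ of the final states of some class satisfies $\Psi(S)\ge\Psi(S_k)-\ln N_k$. All members of this class receive the same input $u_k$. For each of them, \eqref{ss} admits every $w_k$ with
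\[
 |w_k|\le\rho_k:=\sum_i\epsilon_ir_{k-i+1}.
\]
Let $r_{k+1}$ be given by Lemma~\ref{lem:step} for $S$, $u_k$ and $\rho_k$. Extend the class by all such $w_k$, and let $\mathcal T_{k+1}$ consist of the extensions with $|y_{k+1}|>r_{k+1}$. This condition is open, so $S_{k+1}$ contains the set $S'$ of the lemma. Summing \eqref{step}, we obtain
\begin{align}
 \sum_{k<T}\ln N_k\ge T\bigl[(1-\eta)H-3\kappa b\bigr]+\Psi(S_0)-\Psi(S_T)
 +(1-\eta)\theta\sum_{k<T}\ln\frac{\rho_k}{\epsilon r_{k+1}} .\label{sum}
\end{align}
By concavity of the logarithm,
\[
 \sum_{k<T}\ln\frac{\rho_k}{\epsilon r_{k+1}}
 \ge\sum_{i=1}^n\frac{\epsilon_i}\epsilon\sum_{k<T}\ln\frac{r_{k-i+1}}{r_{k+1}}
 =\sum_{i=1}^n\frac{\epsilon_i}\epsilon\sum_{j=0}^{i-1}\ln\frac{r_{-j}}{r_{T-j}} .
\]
Since the trajectories are uniformly bounded, this sum is bounded below and $\Psi(S_T)$ is bounded above, uniformly in $T$. Dividing \eqref{sum} by $T$ and using $\kappa\le2/(1-\epsilon)$, we arrive at \eqref{nec}.

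It remains to treat singular $A_n^*$, for which we return to the original coordinates. Take a stabilizing scheme and a number $R$ above its average rate. Choose $T$ such that $|x_T|\le1/4$ on all trajectories and $\sum_{k<T}\ln N_k\le RT$. Consider the plant with $A_n^*$ replaced by $A_n^*+\delta I$. After each step, its encoder can find admissible coefficient deviations that explain the observed output. It runs a copy of the original plant with the same initial state, inputs and deviations, and sends the symbols of this copy. Up to time $T$, the inputs lie in a finite set and the deviations in a compact set. Hence, for small $\delta$, the true state satisfies $|x_T|\le1/2$. Rescaling and repeating stabilizes the new plant at average rate at most $R$. The matrix $A_n^*+\delta I$ is invertible for small $\delta>0$. Letting $\delta\to0$ and using the continuity of $H$ completes the proof.
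\end{proof}

\section{Stabilizing Controller}\label{sec:suf}
We now show that a fixed rate slightly above $H$ is sufficient.

\begin{thm}\label{th:suf}
Under Assumption~\ref{asm}, it holds that
\begin{align}
 R^*\le H+\ln(1+H)+\ln\ln\frac3{1-\epsilon}+c\sqrt d .\label{suf}
\end{align}
\end{thm}

The quantizer covers one ellipsoid by translates of another. Such coverings were studied in \cite{Dumer}. We prove the version that we need by random coding.

\begin{lem}\label{lem:cover}
Let $0\prec P_1\preceq P_2$ be $d\times d$ matrices, and let $h_0:=\frac12\ln(\det P_2/\det P_1)$. The set $\{|e|_{P_1}\le1\}$ can be covered by at most $(1+h_0)\exp(h_0+c\sqrt d)$ translates of $\{|e|_{P_2}\le1\}$.
\end{lem}

\begin{proof}
We may assume that $P_1=I$ and that $P_2$ is diagonal. Put
\[
 \Omega=\diag(\omega_i):=(1+1/d)^{-2}P_2^{-1},\qquad m:=\sum_i(1-\omega_i),\qquad\ell:=20\sqrt d .
\]
Fix $x$ with $|x|\le1$, and let $g:=1-\sum_i\omega_ix_i^2\in[1/(2d),1]$. There is $s>0$ such that $1/s$ is an integer not exceeding $82d^2$ and $g/s\in[m+\ell,m+2\ell]$.

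Compare the law $\mathbb P=\calN(0,s(I-\Omega))$ of a codeword $v$ with the law $\mathbb Q$ under which $x-v\sim\calN(\Omega x,s\Omega(I-\Omega))$. With $Y:=(1-|x-v|^2_{\Omega^{-1}})/s$, we have
\[
 \frac{d\mathbb P}{d\mathbb Q}
 =\sqrt{\det\Omega}\,\exp\frac{|x-v|^2_{\Omega^{-1}}-|x|^2}{2s}
 \ge\sqrt{\det\Omega}\,e^{-Y/2}.
\]
Under $\mathbb Q$, the mean of $Y$ is $g/s-m\in[\ell,2\ell]$. Since $\sum_i(1-\omega_i)x_i^2\le g$, its variance is at most $2d+4g/s\le6d+8\ell\le\ell^2/2$. By Chebyshev's inequality, $\mathbb Q(0\le Y\le3\ell)\ge1/2$. Therefore
\[
 \mathbb P(|x-v|_{\Omega^{-1}}\le1)\ge\tfrac12\sqrt{\det\Omega}\,e^{-30\sqrt d}.
\]
Now draw $1/s$ uniformly from $\{1,\dots,82d^2\}$ before drawing $v$. The resulting law does not depend on $x$. It gives $|x-v|_{\Omega^{-1}}\le1$ with probability at least $p_0:=\exp(-h_0-c\sqrt d)$.

Take a maximal subset of the unit ball that is $1/d$-separated in the norm $|\cdot|_{\Omega^{-1}}$. By comparing volumes, it has at most $n_0:=(3d)^d/\sqrt{\det\Omega}$ points. By the union bound, some choice of $\lceil(1+\ln n_0)/p_0\rceil$ codewords has a member within distance $1$ of each of these points. Every point of the ball is then within distance $1+1/d$ of a codeword, which is distance $1$ in the norm $|\cdot|_{P_2}$.
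\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:suf}]
Replacing $(A_n^*,\epsilon_n)$ by $(A_n^*+\delta I,\epsilon_n+\delta)$ enlarges the family of plants. By the continuity of $H$, we may thus assume that $A_n^*$ is invertible. Let $(P,P_+)$ minimize \eqref{prog}, \eqref{lmi}.

We first create a margin in \eqref{lmi}. Setting $w=0$ there gives $\epsilon^2|CAx|^2\le|x|^2_{P_+}$. Since $Cx'=CAx+w$, convexity yields
\[
 \epsilon|Cx'|^2\le\frac{|x|^2_{P_+}}{\epsilon(1-\epsilon)}+|w|^2 .
\]
Average this inequality and \eqref{lmi} with weights $\alpha:=\epsilon(1-\epsilon)/d$ and $1-\alpha$. The result is
\begin{align}
 |x'|^2_{P_1}+\epsilon^2\beta^{-n}|Cx'|^2\le(1+1/d)|x|^2_{P_+}+|w|^2,\label{margin}
\end{align}
where $P_1:=(1-\alpha)P$ and $\beta:=(1+(1-\epsilon)^2/d)^{-1/n}$. Put $P_2:=\beta^{-1}(1+1/d)^2P_+$. Then $P_1\preceq P_2$ and $\frac12\ln(\det P_2/\det P_1)\le H+2$.

Both ends of the channel keep an estimate $\hat x_k$, with $\hat x_0=0$, and the scaling parameter $\sigma_k:=\sigma_0((1+\beta)/2)^k$. Let $e_k:=x_k-\hat x_k$, and suppose for the moment that $|e_k|^2_{P_1}\le\sigma_k$. Let $l_0$ be the least integer with $(1+1/d)^{-l_0}\le(1-\beta)/2$. Among the levels $\sigma_k(1+1/d)^{-l}$, $0\le l\le l_0$, the encoder selects the smallest level $\tau\ge|e_k|^2_{P_1}$. It scales the covering of Lemma~\ref{lem:cover} by $\sqrt\tau$ and selects a center $v_k$ with $|e_k-v_k|^2_{P_2}\le\tau$. It then sends the indices of the level and the center. By construction,
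\begin{align}
 (1+1/d)|e_k-v_k|^2_{P_+}\le\beta|e_k|^2_{P_1}+\tfrac12(1-\beta)\sigma_k .\label{quant}
\end{align}
The control input and the next estimate are
\[
 u_k=-CA(\hat x_k+v_k),\qquad\hat x_{k+1}=A(\hat x_k+v_k)+Bu_k .
\]
Then $e_{k+1}=A(e_k-v_k)+Bw_k$ and $y_{k+1}=Ce_{k+1}$.

Define
\[
 L_k:=|e_k|^2_{P_1}+\sum_{j=1}^n\pi_j|y_{k-j+1}|^2,\qquad
 \pi_j:=\epsilon\sum_{i=j}^n\epsilon_i\beta^{j-i-1}.
\]
We have $\pi_1\le\epsilon^2\beta^{-n}$ and $\epsilon\epsilon_j+\pi_{j+1}=\beta\pi_j$, where $\pi_{n+1}=0$. By \eqref{ss}, $|w_k|^2\le\epsilon\sum_j\epsilon_j|y_{k-j+1}|^2$. Hence \eqref{margin} and \eqref{quant} give
\[
 L_{k+1}\le\beta L_k+\tfrac12(1-\beta)\sigma_k .
\]
Choose $\sigma_0$ so that $L_0\le\sigma_0$ for all initial states. By induction, $L_k\le\sigma_k$ for all $k$. Thus the quantizer never saturates, and the state converges to zero uniformly and exponentially.

Finally, $1-\beta\ge(1-\epsilon)^2/(2nd)$, so $\ln(l_0+1)\le\ln\ln(3/(1-\epsilon))+c\sqrt d$. Adding the logarithm of the size of the covering gives \eqref{suf}.
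\end{proof}

\section{Tightness of the Limitations}\label{sec:tight}
Theorems~\ref{th:nec} and \ref{th:suf} have the same leading term. This gives the minimum data rate in the following sense.

\begin{cor}\label{cor:tight}
Under Assumption~\ref{asm}, the following hold for $R^*$, and also with $\bar R^*$ in its place.
\begin{itemize}
\item[(i)] Along any sequence of plants with $(1-\epsilon)H/\sqrt{nq}\to\infty$, we have $R^*/H\to1$.
\item[(ii)] If $n$ and $\epsilon$ are fixed and the norms $\|A_i^*\|$ are bounded, then $R^*=H+O(q^{2/3})$.
\item[(iii)] Let $A_i^*=a_i^*I$, with fixed scalars $a_i^*$ and fixed radii. Then $R^*/q$ converges as $q\to\infty$, and the limit is the value of \eqref{H} for the scalar polynomial $1-\sum_ia_i^*\lambda^i$.
\end{itemize}
\end{cor}

\begin{proof}
For (i), divide \eqref{nec} and \eqref{suf} by $H$, pass to the limit, and then let $\eta\to0$. For (ii), note that \eqref{H} gives
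\[
 H\le q\ln\frac{1+\epsilon+\sum_i\|A_i^*\|}{1-\epsilon},
\]
and take $\eta=q^{-1/3}$. For (iii), it suffices to show that $H$ is $q$ times its scalar value. Taking $q$ copies of an optimal scalar $\Delta$ gives one inequality. Taking $q$ copies of an optimal pair $(P,P_+)$ gives the other when $a_n^*\ne0$. The remaining case follows by continuity.
\end{proof}

To leading order, therefore, variable rates bring no gain, and the radii matter only through their sum. In particular, uncertainty in the first coefficient costs as much as uncertainty in the last.

In \cite{OI}, the limitation is described by the product of the nominal poles, whose magnitude is $|\det A_n^*|$. The next corollary gives a class of plants of every order for which this product and $\epsilon$ determine $H$.

\begin{cor}\label{cor:closed}
Under Assumption~\ref{asm}, it holds that
\begin{align}
 H\ge\ln|\det A_n^*|+q\ln\frac1{1-\epsilon}.\label{closed}
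\end{align}
Equality holds if the smallest singular value of $A_n^*$ is at least $1-\epsilon+\sum_{i<n}\|A_i^*\|$.
\end{cor}

\begin{proof}
The choice $\Delta=\epsilon I$ gives the companion matrix $F$ with coefficients $A_i^*/(1-\epsilon)$. Then $H\ge\htop(F)\ge\ln|\det F|$, which is \eqref{closed}.

For equality, put $\alpha_i:=\|A_i^*\|/(1-\epsilon)$ and $\nu_j:=1+\sum_{i<j}\alpha_i$. It suffices to show that
\[
 P:=\epsilon(1-\epsilon)\diag(\nu_1I,\dots,\nu_nI),\qquad P_+:=F^TPF
\]
is feasible. Let $x$ have blocks $x^{(1)},\dots,x^{(n)}$, and let $v:=CFx$. The constraint \eqref{lmi} reduces to
\[
 \epsilon|(1-\epsilon)v+w|^2\le\epsilon(1-\epsilon)|v|^2+|w|^2,
\]
which holds by convexity. The hypothesis gives $\nu_n|x^{(n)}|\le|v|+\sum_{i<n}\alpha_i|x^{(i)}|$. By the Cauchy--Schwarz inequality, $\nu_n|x^{(n)}|^2\le|v|^2+\sum_{i<n}\alpha_i|x^{(i)}|^2$. This is the inequality $P\preceq P_+$.
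\end{proof}

\begin{exmp}
Let $n=1$ and $A_1^*=aI$ with $a>1+\epsilon$. By the two corollaries, the minimum rate per output tends to $\ln(a/(1-\epsilon))$. This expression is the sufficient rate of \cite{Martins} for scalar plants. It was shown in \cite{OI} to be conservative for $q=1$, and we now see that it is exact in the limit of many outputs.

For $a=3$ and $\epsilon=0.5$, the limit is $2.58$ bits per output. By comparison, the most unstable time-invariant plant in the family has entropy $1.81$ bits per output, and the single-output bound of \cite{OI} is $2.04$ bits.
\end{exmp}

\begin{rem}
The error term in \eqref{nec} cannot be made uniform in $\epsilon$. For $n=q=1$ and fixed $a>2$, the nonuniform quantizer of \cite{OI} achieves the rate $\ln\ln(1/(1-\epsilon))+O(1)$ as $\epsilon\to1$, whereas $H=\ln(a/(1-\epsilon))$.
\end{rem}

\section{Conclusion}\label{sec:concl}
For multivariable autoregressive plants with time-varying coefficients in norm balls, we have determined the minimum data rate to leading order in the number of outputs, among all causal encoders and controllers. It is the entropy of the worst plant in an enlarged family of dynamic perturbations, and it is approached at a fixed rate by ellipsoidal quantization.

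The true order of the remainder is open. So are the cases of entrywise interval uncertainty and of uncertain input matrices. The necessary condition uses the time variation of the coefficients, and it makes no claim about constant unknown parameters.

\end{document}
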